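# A Short Proof of the Sharp Sufficient Condition for Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shaeiri, Karami and Aghagolzadeh gave an explicit number of noisy Gaussian measurements from which the joint-typicality decoder recovers the support of a sparse vector in the linear regime. This paper gives a short proof of their theorem. The wrong supports are divided into two classes at a distance from the true support that does not grow with the dimension. The near class has polynomially many members, each accepted with exponentially small probability. Members of the far class are so unlikely that the trivial count of all subsets suffices. The proof needs no gamma-function inequality, no entropy estimate and no maximization over the overlap. It also shows that one of the two requirements in the original condition can be dropped. The other is shown to be sharp for this decoder.

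**Keywords:** *Support Recovery, Joint-Typicality Decoder, Union Bound, Compressed Sensing.*

## 1. Introduction

Let an unknown vector $x\in\mathbb R^M$ be observed through

$$y=Ax+n, \tag{1}$$

where $A\in\mathbb R^{N\times M}$ is known and $n$ is noise with variance $\sigma^2$ per entry. The support $S=\{i: x_i\ne0\}$ has a known size $k$, and the task is to find $S$ from $(y,A)$. Put $x_{\min}=\min_{i\in S}|x_i|$.

The joint-typicality (JT) decoder looks for $k$ columns of $A$ whose least-squares residual matches the noise level up to a tolerance $\delta$. The main theorem of Shaeiri, Karami and Aghagolzadeh [1, Theorem 2] concerns Gaussian $A$ and $n$, with $M=\alpha k$, $N=\beta k$ and $\delta<\min\{\sigma^2,x_{\min}^2\}$. It states that the error probability tends to zero as $k\to\infty$, the other parameters being fixed, if

$$N>k\max\left\{\frac{\sigma^2}{\sigma^2-\delta},\ \frac{x_{\min}^2}{x_{\min}^2-\delta}\right\}. \tag{2}$$

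The purpose of this paper is to derive this theorem directly from the inequalities of Markov and Chebyshev.

## 2. Relation to previous works

The usual analysis, as in Wainwright [2], groups the wrong supports by the number $q$ of true indices they miss. It then estimates the group sizes $\binom kq\binom{M-k}q$ and looks for the largest of the $k$ terms in the union bound.

Akçakaya and Tarokh [3] introduced the JT decoder for this problem and found the distribution of its residuals. They locate the largest term using two derivatives and a count of the positive roots of a quartic, and their proof takes $\beta>9+4\log(\alpha-1)$. Rahnama Rad [4] uses convexity in $q$ for the least-squares decoder and obtains a condition with a sufficiently large constant.

Park, Yu and Lee [5] avoid the maximization by applying the worst-case Chernoff bound to every wrong support. Theirs is the closest argument to the present one, but it does not give (2). In the notation of Section 4 it needs $\beta>1+2(1+\log\alpha)/(r_1-1-\log r_1)$. This fails near the threshold $x_{\min}^2/(x_{\min}^2-\delta)$, where $r_1\to1$.

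The proof of (2) in [1] rests on Ramanujan's inequality for the gamma function and two inequalities for incomplete gamma functions. It then estimates the binomial coefficients and asserts that the term $q=k$ is the largest. This last assertion is incorrect (Section 6.3), so the proof below also repairs that step. I have not seen the two related papers [6, 7] by the same authors, and the comparison here does not cover them.

The ingredients used below are known. The residual distribution (5) is from [3]. The Chernoff estimate (9) appears in [5, Lemma 2], and its exponent also appears in Reeves and Gastpar [8]. Counting all supports at once is used for partial recovery in [3], and treating small and large $q$ separately is a familiar device, used for example by Scarlett and Cevher [9]. The contribution here is the observation that one cut, at a *constant* value of $q$, gives the sharp condition with trivial counts on both sides.

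Section 3 fixes the model, Section 4 states the results and Section 5 proves them. Section 6 contains complements, none of which is needed for the main theorem.

## 3. Definitions and assumptions

*Model*: The entries of $A$ are independent $\mathcal N(0,1)$ variables, and $n\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. The vector $x$ is deterministic; a random $x$ independent of $(A,n)$ is handled by conditioning. Assume $M,N>k$ and write

$$d=N-k,\qquad \eta=\frac{\delta N}{d},\qquad W\sim\frac{\chi^2_d}{d}.$$

Thus $W$ has mean $1$ and variance $2/d$, and $\mathbb E\,e^{-\lambda dW/2}=(1+\lambda)^{-d/2}$ for $\lambda\ge0$.

*Residuals*: The letter $T$ always denotes a $k$-element subset of $\{1,\dots,M\}$. The matrix $A_T$ with columns $a_i$, $i\in T$, has rank $k$ almost surely. Let $\Pi_T^\perp$ be the orthogonal projection onto the orthogonal complement of its column space, and put $R_T=\|\Pi_T^\perp y\|^2/d$.

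*JT decoder*: The set $T$ is *typical* if $\left|\frac1N\|\Pi_T^\perp y\|^2-\frac dN\sigma^2\right|<\delta$, that is, if

$$|R_T-\sigma^2|<\eta. \tag{3}$$

The decoder searches for a typical set.

*Error metrics*: A set $T$ counts as wrong if $|S\setminus T|\ge h$. Here $h=1$ for exact recovery, and $h=\lceil\theta k\rceil$ for partial recovery with distortion $\theta\in(0,1)$.

## 4. Main result

The second requirement in (2) says exactly that $\eta<x_{\min}^2$. It places the mean residual of every wrong set above the window (3), so each wrong set is typical with exponentially small probability. The exponential rate tends to infinity with the number of missed indices. Beyond a constant number of missed indices, it therefore outweighs all $2^M$ subsets together. Only polynomially many sets remain, and for these any positive rate is enough.

### 4.1. Error events

As in [1, 3], an error is declared if $S$ is not typical or if some wrong set is typical. Its probability over $A$ and $n$ satisfies

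$$P_e(h)\le P(S\text{ is not typical})+\sum_{|S\setminus T|\ge h}P(T\text{ is typical}). \tag{4}$$

Since $P_e(h)\le P_e(1)$, an upper bound on $P_e:=P_e(1)$ serves for both metrics.

The projection $\Pi_T^\perp$ annihilates the columns of $A_T$, so

$$\Pi_T^\perp y=\Pi_T^\perp\Big(n+\sum_{i\in S\setminus T}x_ia_i\Big).$$

The vector in parentheses is independent of $A_T$ and has independent centered Gaussian entries of variance $\sigma^2+\sum_{i\in S\setminus T}x_i^2$. Given $A_T$, it is projected onto a fixed subspace of dimension $d$. Hence

$$R_T\ \text{ has the distribution of }\ \Big(\sigma^2+\sum_{i\in S\setminus T}x_i^2\Big)W. \tag{5}$$

### 4.2. Results

*Theorem 1*- Let $\tau,\mu>0$ satisfy $\eta\le\tau<\mu^2\le x_{\min}^2$, and put $r_q=(\sigma^2+\tau)/(\sigma^2+q\mu^2)$. For every integer $Q\ge1$,

$$P_e\le\frac{2\sigma^4}{d\eta^2}+M^{2Q}\left(r_1e^{1-r_1}\right)^{d/2}+2^M(e\,r_Q)^{d/2}. \tag{6}$$

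*Theorem 2*- Fix positive numbers $\alpha,\beta,\sigma,\mu,\delta$ with $\delta<\mu^2$ and

$$\beta>\frac{\mu^2}{\mu^2-\delta}. \tag{7}$$

Then $P_e\to0$ as $k\to\infty$, uniformly over $M\le\alpha k$, $N\ge\beta k$ and all $x$ with $k$ non-zero entries and $x_{\min}\ge\mu$.

Taking $\mu=x_{\min}$ gives the main theorem of [1] for both error metrics. Neither $\delta<\sigma^2$ nor the first requirement in (2) is needed.

## 5. Proofs

### 5.1. Proof of theorem 1

For $0<r<1$, Markov's inequality with $\lambda=1/r-1$ gives

$$P(W\le r)\le e^{\lambda dr/2}\,\mathbb E\,e^{-\lambda dW/2}=\left(re^{1-r}\right)^{d/2}. \tag{8}$$

A typical set has $R_T<\sigma^2+\tau$. So if $|S\setminus T|\ge q\ge1$, then (5) and (8) give

$$P(T\text{ is typical})\le P(W\le r_q)\le\left(r_qe^{1-r_q}\right)^{d/2}. \tag{9}$$

Now split the right side of (4) into three parts.

*The true set.* By (5) and Chebyshev's inequality, $S$ fails to be typical with probability at most $2\sigma^4/(d\eta^2)$.

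*Near sets, $1\le|S\setminus T|\le Q$.* Such a set is determined by the at most $2Q$ indices at which it differs from $S$. These can be written as a list of length $2Q$, with repetitions allowed, so there are at most $M^{2Q}$ near sets. Apply (9) with $q=1$.

*Far sets, $|S\setminus T|>Q$.* There are at most $2^M$ of these. Apply (9) with $q=Q$, and use $e^{1-r_Q}\le e$.

The three parts give the three terms of (6). ∎

### 5.2. Proof of theorem 2

Take $\tau=\delta\beta/(\beta-1)$. Condition (7) says that $\tau<\mu^2$, and $N\ge\beta k$ gives $\delta<\eta\le\tau$ and $d\ge(\beta-1)k$.

The numbers $r_q$ do not depend on $k$, and they tend to zero as $q\to\infty$. Fix $Q$ with $(e\,r_Q)^{(\beta-1)/2}\le4^{-\alpha}$. Also, $\rho=r_1e^{1-r_1}<1$, because $r<e^{r-1}$ for $r\ne1$. Theorem 1 now yields

$$P_e\le\frac{2\sigma^4}{(\beta-1)\delta^2k}+(\alpha k)^{2Q}\rho^{(\beta-1)k/2}+2^{-\alpha k}\longrightarrow0. \qquad ∎$$

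## 6. Further results

### 6.1. Sharpness

*Proposition 1*- Fix $\sigma$, $x_{\min}$ and $\delta<x_{\min}^2$, and let $\beta_*=x_{\min}^2/(x_{\min}^2-\delta)$. If $N\le\beta_*k+1$ and $d\to\infty$, then $\liminf P_e\ge1/2$.

*Proof.* We have $d(\eta-x_{\min}^2)=(x_{\min}^2-\delta)(\beta_*k-N)\ge-x_{\min}^2$, so $\eta\ge x_{\min}^2(1-1/d)$. Form $T$ from $S$ by exchanging an index of smallest magnitude for an index outside $S$. By (3) and (5),

$$P_e\ge P(T\text{ is typical})\ge P\left(\frac{\sigma^2}{\sigma^2+x_{\min}^2}<W<1-\frac1d\right).$$

The right side tends to $1/2$ by the central limit theorem. ∎

Thus (7) cannot be weakened for this decoder with the given $\delta$. Moreover, when $x_{\min}\le\sigma$, the choice $N=\lfloor\beta_*k\rfloor+1$ satisfies (2) for every $k$, yet $P_e$ does not tend to zero. Some margin in (2) is therefore necessary. In [1] it comes from fixing the ratio $N/k$.

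### 6.2. Parameters that vary with the dimension

The same argument allows the margin and the signal level to shrink.

*Proposition 2*- Fix $\alpha$ and $\beta>1$, let $M\le\alpha k$ and $N\ge\beta k$, and let $\sigma,\delta,x$ depend on $k$. Put $g=\min\{\eta,\,x_{\min}^2-\eta\}/(\sigma^2+\eta)$. If $g>0$ and $kg^2/\log k\to\infty$, then $P_e\to0$.

*Proof.* Use (9) with $\tau=\eta$, $\mu=x_{\min}$ and $q=|S\setminus T|$, and define $\varepsilon$ by $(e\varepsilon)^{(\beta-1)/2}=4^{-\alpha}$. The true set contributes at most $2/(dg^2)\to0$ to (4). The sets with $r_q\le\varepsilon$ contribute at most $2^{-\alpha k}$ in total. For the others,

$$1-r_q=r_q\,\frac{qx_{\min}^2-\eta}{\sigma^2+\eta}\ge\varepsilon qg.$$

Since $re^{1-r}\le e^{-(1-r)^2/2}$ on $(0,1)$, they contribute at most $\sum_{q\ge1}\big(M^2e^{-d\varepsilon^2g^2/4}\big)^q\to0$. ∎

For fixed $\sigma$, choose $\delta$ so that $\eta=x_{\min}^2/2$. Then every $\beta>1$ suffices under the hypothesis $kx_{\min}^4/\log k\to\infty$ of [3].

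### 6.3. The finite-sample bound of [1]

The route to (2) in [1] passes through a bound $P_e(h)<A_1+A_2+A_3$, which is Theorem 1 of that paper. Section 5 bypasses this bound, but for completeness it is derived here too. Take $\tau=\eta$ and $\mu=x_{\min}$ in the definition of $r_q$, and put

$$z=\frac d2,\qquad u=z-1,\qquad a=\frac{\delta N}{2\sigma^2},$$

$$G=\Big(8u^3+4u^2+u+\frac1{100}\Big)^{1/6},\qquad F(s)=\frac{s^ue^{u-s}}{\sqrt\pi\,G\,u^u}.$$

*Proposition 3*- If $d\ge3$, $\eta<\min\{\sigma^2,hx_{\min}^2\}$ and $B\ge(z+a)/(a+1)$, then

$$P_e(h)<\frac{z-a}{a}F(z-a)+BF(z+a)+\sum_{q=h}^k\binom kq\binom{M-k}q\frac{r_q}{1-r_q}F(zr_q). \tag{10}$$

These are the terms $A_1,A_2,A_3$ of [1], with $A_1$ read as in equation (22) there. The side conditions are implicit in [1], whose proof requires them.

*Proof.* The density $f(s)=s^ue^{-s}/\Gamma(z)$ of $zW$ satisfies $(sf)'=(z-s)f$ and $-f'=(1-u/s)f$. Integrating these identities over $(0,c)$ and $(c,\infty)$ respectively gives

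$$P(zW\le c)\le\frac{cf(c)}{z-c}\quad(0<c<z),\qquad P(zW\ge c)\le\frac{cf(c)}{c-u}\quad(c>u).$$

By (5), $S$ is not typical with probability $P(|zW-z|\ge a)$, and a set missing $q$ indices is typical with probability at most $P(zW\le zr_q)$. Substitution in (4) bounds $P_e(h)$ by the right side of (10) with $f$ in place of $F$.

It remains to check that $f<F$. This is Ramanujan's inequality

$$H(u):=\left(\frac{\Gamma(u+1)\,e^u}{\sqrt\pi\,u^u}\right)^6>G^6,$$

which is needed only for $u=\frac12,1,\frac32,\dots$. With $w=1/(2u)$, we have $w^3G^6=1+w+w^2/2+w^3/100$. Stirling's formula with remainder [10, §5.11(ii)] states that

$$\Gamma(u+1)>\sqrt{2\pi u}\,(u/e)^u\exp\Big(\frac1{12u}-\frac1{360u^3}\Big)\qquad(u>0).$$

Therefore

$$w^3H(u)>e^w\Big(1-\frac{2w^3}{15}\Big)\ge1+w+\frac{w^2}2+w^3\Big(\frac16+\frac w{24}-\frac{2e^w}{15}\Big).$$

The last bracket decreases in $w$ and exceeds $0.012$ at $w=1/5$, which settles $u\ge5/2$. The four remaining cases are checked directly:

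| $u$ | $H(u)$ | $G^6$ |
|---|---|---|
| $1/2$ | $e^3/8>2.5106$ | $2.51$ |
| $1$ | $e^6/\pi^3>13.011$ | $13.01$ |
| $3/2$ | $e^9/216>37.514$ | $37.51$ |
| $2$ | $e^{12}/(64\pi^3)>82.017$ | $82.01$ |

This proves (10). ∎

The sum in (10) also shows why the maximization step of [1] fails. In the setting of (2), as $k\to\infty$,

$$\frac{r_q}{1-r_q}F(zr_q)\sim\frac{(r_qe^{1-r_q})^z}{(1-r_q)\sqrt{2\pi z}}$$

uniformly in $q$. Since $r_1$ is constant, the term $q=1$ is at least $e^{-Ck}$ for some $C>0$. Since $r_k=O(1/k)$, the term $q=k$ is at most $e^{-ck\log k}$ for some $c>0$ and all large $k$. So the last term is eventually much smaller than the first.

## 7. Conclusion

The sufficient condition of [1] follows from the distribution of a projected Gaussian vector, the inequalities of Markov and Chebyshev, and the two counts $M^{2Q}$ and $2^M$. No dominant term of the union bound has to be found. For fixed parameters, the threshold of the JT decoder is $N/k=x_{\min}^2/(x_{\min}^2-\delta)$, which depends on neither the noise variance nor the ratio $M/k$.

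## References

[1] Shaeiri, Z., Karami, M.-R. & Aghagolzadeh, A. (2020). A sharp sufficient condition for sparsity pattern recovery, Journal of AI and Data Mining, vol. 8, no. 1, pp. 13-23.

[2] Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, IEEE Trans. Inf. Theory, vol. 55, no. 12, pp. 5728-5741.

[3] Akçakaya, M. & Tarokh, V. (2010). Shannon-theoretic limits on noisy compressive sampling, IEEE Trans. Inf. Theory, vol. 56, no. 1, pp. 492-504. Cited in the version arXiv:0711.0366.

[4] Rahnama Rad, K. (2011). Nearly sharp sufficient conditions on exact sparsity pattern recovery, IEEE Trans. Inf. Theory, vol. 57, no. 7, pp. 4672-4679. Cited in the version arXiv:0910.0456.

[5] Park, S., Yu, N. Y. & Lee, H.-N. (2016). An information theoretic study for noisy compressed sensing with joint sparsity model-2, arXiv:1604.00742.

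[6] Shaeiri, Z., et al. (2017). Enhancing the fundamental limits of sparsity pattern recovery, Digital Signal Processing, vol. 69, pp. 275-285.

[7] Shaeiri, Z., et al. (2018). Enhancing the sufficient condition of sparsity pattern recovery, Digital Signal Processing, vol. 81, pp. 43-49.

[8] Reeves, G. & Gastpar, M. (2010). The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing, arXiv:1006.3128.

[9] Scarlett, J. & Cevher, V. (2017). Limits on support recovery with probabilistic models: An information-theoretic framework, IEEE Trans. Inf. Theory, vol. 63, no. 1, pp. 593-620.

[10] Olver, F. W. J., et al., eds. (2010). NIST Handbook of Mathematical Functions, Cambridge University Press.
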